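# What a Predictive Central Limit Theorem Implies for Frequentist Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive central limit theorem (CLT) says that the posterior of a functional is asymptotically Gaussian, with variance of order $n^{-\gamma}$. It yields credible intervals for predictors whose prior and likelihood are hidden, such as Bayes-filtered transformers. We determine how these intervals behave under repeated sampling, for an arbitrary prior and an arbitrary real functional, assuming only exchangeability and the CLT itself. At truths drawn from the prior, the standardised error is asymptotically Gaussian under repeated sampling too. Its variance is at most $\gamma$, and the rest of the posterior variance is a bias that is Gaussian across truths. Consequently, coverage either tends to the nominal level in prior probability, or has lower limit zero under every constant inflation. When $\gamma<1$ the second case holds almost surely, and no other interval of comparable length escapes it. When $\gamma=1$ both cases occur, and a statistic computed from three forward passes characterises the first.

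## 1 Introduction

A Bayes-filtered transformer (BFT) is trained to reproduce the posterior predictive distribution of a Bayesian model. Its user sees predictions, but no prior, likelihood or posterior. Fortini, Ng, Petrone, Rousseau and Wei [10] recover the posterior from the predictions. Let $g_n$ be a predicted probability after $n$ observations, and let $\psi$ be its limit. Their predictive CLT gives
$$\psi\mid Z_{1:n}\;\approx\;\mathcal N(g_n,\,V/n^\gamma),$$
where $V$ is estimated from the successive updates of $g_n$. They assess the resulting intervals by simulating frequentist coverage, with $\gamma$ set to one.

The CLT holds the data fixed and varies the truth. Coverage holds the truth fixed and varies the data. The usual link between the two is a Bernstein–von Mises (BvM) theorem, whose hypotheses concern the likelihood and prior that a BFT hides. We ask what follows from the predictive CLT alone.

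Two examples show what can happen. In the **Beta-Bernoulli** model, $\gamma=1$ and credible intervals are asymptotic confidence intervals. Now take a **Gaussian sequence** model with $0<\gamma<1$. The parameters $\theta_j\sim\mathcal N(0,j^{-1-\gamma})$ are independent, each observation measures every $\theta_j$ with independent $\mathcal N(0,j^{-\gamma})$ noise, and $\psi=\sum_j\theta_j$. The posterior is exactly Gaussian, and its mean $g_n$ satisfies
$$\frac{\operatorname{Var}(g_n\mid\theta)}{\operatorname{Var}(\psi\mid Z_{1:n})}=\frac{n\sum_j j^{-\gamma}(j+n)^{-2}}{\sum_j j^{-\gamma}(j+n)^{-1}}\longrightarrow\gamma. \tag{1}$$
A fraction $\gamma$ of the posterior variance is sampling noise. The rest is a bias that depends on $\theta$, and coverage is lost whenever that bias is large.

**The general setting.** This calculation uses conjugacy and the linearity of $g_n$. We show that its conclusion needs neither. For every prior, a Gaussian posterior limit forces Gaussian sampling noise and a Gaussian bias, and $\gamma$ bounds the share of the noise.

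**Why the rate matters.** A wrong value of $\gamma$ changes the lengths of the intervals of [10] only by a constant factor. The true value matters much more. If it is below one, no choice of constant gives a confidence interval, even for a perfectly trained network and a truth drawn from its own prior.

**Contributions.**

- **Posterior normality implies frequentist normality.** Theorem 5.1 gives the sampling law of any predictor satisfying the CLT, with no condition on the model, prior or functional. Proposition 6.1 shows that its variance bound cannot be improved for $\gamma\le1$.
- **Coverage is nominal or it collapses.** Theorem 5.2 excludes intermediate behaviour. For real functionals, it extends the phenomenon found by Cox [4] and Freedman [13] in conjugate models to every such prior with $\gamma<1$.
- **A black-box criterion.** Theorem 5.3 gives a necessary and sufficient condition for the BvM property that involves neither $\gamma$ nor $V$.
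- **Limits for other intervals and posteriors.** Theorem 5.5 covers all interval procedures. Theorem 5.6 is a finite-sample inequality that does not assume a CLT.

**Outline.** Sections 2 and 3 give the setting and related work. Section 4 explains the argument informally, Section 5 states the theorems, and Section 6 gives examples. Proofs are in the appendices.

## 2 Background

**Exchangeable predictors.** Let $\pi$ be a prior on the probability measures on a standard Borel space. Draw $P\sim\pi$ and, given $P$, draw $Z_1,Z_2,\dots$ i.i.d. from $P$. We write $\mathbb P,\mathbb E$ for the joint law, and $\mathbb P_P,\mathbb E_P,\operatorname{Var}_P,\mathcal L_P$ for quantities conditional on $P$. Let $\psi=\psi(P)$ be a real Borel functional, and let $g_n$ be a symmetric function of $Z_{1:n}$.

In supervised learning $Z_i=(X_i,Y_i)$. An ideally trained BFT with an exchangeable training law, such as the one TabPFN approximates, outputs $g_n=\mathbb P(Y_{n+1}\le y\mid X_{n+1}=x,Z_{1:n})$. The functional $\psi$ is the limit of this output.

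**The predictive CLT.** Let $d_{BL}$ be the bounded Lipschitz metric. Our assumption is that, for some $\gamma>0$ and some random $V\in(0,\infty)$,
$$d_{BL}\Big(\mathcal L\big(n^{\gamma/2}(g_n-\psi)\mid Z_{1:n}\big),\ \mathcal N(0,V)\Big)\to0\quad\text{in }\mathbb P\text{-probability}. \tag{CLT}$$
Theorem 5.3 of [10] gives sufficient conditions. We use only its conclusion.

Under (CLT), the posterior interquartile range gives a symmetric consistent estimator of $V$. By the Hewitt–Savage law, $V$ is therefore a function of $P$.

**Coverage.** Let $\hat V_n$ be any positive statistic converging to $V$ in probability, and put
$$W_n=\frac{n^{\gamma/2}(g_n-\psi)}{\hat V_n^{1/2}},\qquad c_n(P,z)=\mathbb P_P(|W_n|\le z).$$
Then $c_n(P,z)$ is the frequentist coverage of $g_n\pm z(\hat V_n/n^\gamma)^{1/2}$. Its prior average tends to the nominal level $2\Phi(z)-1$.

We say that the **BvM property** holds on a set $E$ if $d_{BL}(\mathcal L_P(W_n),\mathcal N(0,1))\to0$ in $\pi$-probability on $E$. We say that coverage **collapses** at $P$ if $\liminf_n c_n(P,z)=0$ for every $z<\infty$.

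## 3 Related Work

Predictive CLTs [10, 11] are stated under the law of the predictive rule. Frazier and Wang [12] study the calibration of predictive inference when that rule is misspecified. The failures below occur for an exactly Bayesian rule at truths drawn from its prior.

Semiparametric BvM theorems [1, 2, 21] give sufficient conditions at a fixed truth, through local expansions of the likelihood and conditions on the prior. They centre the posterior at an estimator already known to be asymptotically normal. Here the normality of the centre is a conclusion. For general priors, Ritov et al. [20] transfer root-$n$ consistency from an estimator to the posterior at almost every truth.

The closest results concern conjugate models. Cox [4] and Freedman [13] showed that credible balls in Gaussian sequence models lose coverage at prior-almost every truth. Knapik, van der Vaart and van Zanten [16] analyse linear functionals through explicit bias and variance formulas. Yang, Bhattacharya and Pati [24] compare sampling and posterior variances in Gaussian process regression. Low [17] gives lower bounds for the length of intervals that cover uniformly over a function class, whereas Theorem 5.5 concerns individual truths. Efron [5] estimates the frequentist variance of a Bayes estimator by a delta method.

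Several ideas in the proofs have precedents. Deducing normality from a Hessian of small operator norm is the principle behind second-order Poincaré inequalities [3]. One approximation step combines weak regularity [14] with the martingale argument of the pinning lemma [18]. The half-sample comparison is Quenouille's estimate of bias [19].

## 4 Methodology

Informally, the main theorem says that
$$W_n\;\approx\;\underbrace{\sqrt{1-s_n^2}\;\xi}_{\text{fixed by the truth}}\;+\;\underbrace{s_n\,\xi'}_{\text{varies with the sample}},\qquad s_n^2\le\min(\gamma,1),$$
with $\xi,\xi'$ independent standard normal variables. The consequences for $\gamma\le1$ are as follows.

| Regime | Coverage at truths drawn from the prior |
|---|---|
| $\gamma<1$ | collapses almost surely |
| $\gamma=1$ and $s_n\to1$ | tends to nominal in probability |
| $\gamma=1$ otherwise | collapses with positive probability |

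**The variance bound.** Deleting a fraction $1/k$ of the data changes the prediction by a Gaussian amount with variance about $\gamma/k$, in posterior units. The Efron–Stein inequality bounds the sampling variance by $k$ times this quantity.

**Normality.** This is the main difficulty, because $g_n$ need not be asymptotically linear. Weighting the joint law by $e^{\lambda W_n}$ shifts $\psi$ and asymptotically leaves the law of the data unchanged. Expanding a suitable square under this weight gives $\lambda\,\mathbb E[u^\top Hu]\le C$. Here $H$ is a discrete Hessian of the predictor, and $u$ is a direction computed from earlier data. The bound holds for every real $\lambda$, so the expectation vanishes.

A martingale argument extends this conclusion to directions that depend on the unknown $P$. The Doob martingale of $W_n$ given $P$ then has asymptotically deterministic quadratic variation, which gives normality.

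## 5 Frequentist Consequences of the Predictive CLT

### 5.1 The sampling law

**Theorem 5.1.** *Assume (CLT). There are Borel functions $b_n(P)$ and $s_n(P)\ge0$ with*
$$s_n^2\le\min(\gamma,1)$$
*for which the following hold.*

*(i) $d_{BL}\big(\mathcal L_P(W_n),\mathcal N(b_n,s_n^2)\big)\to0$ in $\pi$-probability.*

*(ii) For every Borel set $E$ with $\pi(E)>0$, the pairs $(b_n,s_n)$ are tight under $\pi(\cdot\mid E)$, and every limit point $(b,s)$ in distribution satisfies*
$$b\mid s\ \sim\ \mathcal N(0,1-s^2).$$

### 5.2 Coverage

**Theorem 5.2.** *Assume (CLT), and let $\mathcal K$ be the set of truths at which coverage collapses.*

*(i) The BvM property holds on the complement of $\mathcal K$.*

*(ii) If $\gamma<1$, then $\pi(\mathcal K)=1$.*

A simultaneous band can cover no more often than any of its component intervals. Part (ii) therefore also applies to bands with bounded critical values.

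Let $g_n'$ be the prediction computed from $Z_{n+1:2n}$.

**Theorem 5.3.** *Assume (CLT) with $\gamma\le1$. The BvM property holds on the whole space if and only if*
$$\frac{g_{2n}-g_n'}{g_n-g_{2n}}\to1\quad\text{in }\mathbb P\text{-probability}. \tag{2}$$
*In that case $\gamma=1$.*

Condition (2) says that the full-sample prediction lies asymptotically midway between the two half-sample predictions.

One guarantee holds at every rate. Write $\Delta_n=g_n-g_{n-1}$, and recall from [10] the variance estimator $\gamma^{-1}n^{\gamma+1}\mathbb E[\Delta_{n+1}^2\mid Z_{1:n}]$.

**Corollary 5.4.** *Assume (CLT) and that this estimator converges to $V$ in probability. Then*
$$g_n\pm z\big(n\,\mathbb E[\Delta_{n+1}^2\mid Z_{1:n}]\big)^{1/2}$$
*contains the sampling centre $\psi+b_n(V/n^\gamma)^{1/2}$ with $\mathbb P_P$-probability at least $2\Phi(z)-1-o(1)$, where $o(1)$ is in $\pi$-probability.*

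This is the interval obtained by setting $\gamma=1$ regardless of its true value. It always accounts for the sampling noise, but it need not account for the bias.

### 5.3 Other intervals and other posteriors

**Theorem 5.5.** *Assume (CLT) with $\gamma<1$. Let $C_n$ be any intervals computed from $Z_{1:n}$, possibly with independent randomisation. For $\pi$-almost every $P$ and every $K<\infty$,*
$$\liminf_n\ \mathbb P_P\big(\psi\in C_n,\ \operatorname{length}(C_n)\le Kn^{-\gamma/2}\big)=0.$$

The intervals may come from the bootstrap, from a bias correction, or from an imperfectly trained network.

The last theorem does not assume (CLT). Let $F_n$ be the posterior distribution function of $\psi$, and let $I$ denote mutual information in nats.

**Theorem 5.6.** *Suppose that $F_n$ is almost surely continuous for every $n\ge0$, and put $S_n=\Phi^{-1}(F_n(\psi))$. For every $n\ge1$,*
$$\mathbb E\big[(\mathbb E_PS_n)^2\big]\ \ge\ 1-2n\,I(\psi;Z_n\mid Z_{1:n-1}). \tag{3}$$
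*Suppose also that posterior quantiles are asymptotically exact confidence bounds, in the sense that $\mathcal L_P(S_n)\to\mathcal N(0,1)$ in $\pi$-probability. Then*
$$I(\psi;Z_{1:n})\ge\big(\tfrac12-o(1)\big)\log n .$$

Thus a fixed prior can be calibrated only if it learns $\psi$ at least at the parametric information rate. In example (1), both sides of (3) tend to $1-\gamma$, so the constant 2 is sharp.

## 6 Examples

**Proposition 6.1.** *For every $\gamma\in(0,1]$ and $\sigma^2\in[0,\gamma]$, there is a supervised model with countably many covariate values that satisfies (CLT) at rate $\gamma$, with $s_n^2\to\sigma^2$ in $\pi$-probability.*

For $\gamma=1$ and $0<\sigma^2<1$, the target can be a conditional probability at a covariate value of positive mass. Its posterior is asymptotically Gaussian at rate $n^{-1/2}$, yet coverage collapses almost surely by Theorem 5.2(i). So $\gamma=1$ does not imply (2).

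## 7 Conclusion

**Summary.** For exchangeable data, the predictive CLT determines the sampling behaviour of the predictor up to one quantity, the share $s_n^2\le\gamma$ of posterior variance due to sampling noise. The BvM property holds exactly when this share tends to one. For $\gamma\le1$, that can be expressed through the predictions alone.

**Limitations.** The statements concern prior-typical truths. They do not contradict good coverage at particular truths, such as those simulated in [10]. Theorem 5.1 gives convergence in probability, without a rate. Theorems 5.1–5.3 apply to a trained network if it differs from the Bayesian predictor by $o_{\mathbb P}(n^{-\gamma/2})$, which we have not checked for TabPFN. They do not cover the non-exchangeable laws also allowed in [10].

**Outlook.** A quantitative form of Theorem 5.1 would help turn (2) into a finite-sample test. It would also be useful to know how much exchangeability the theorem needs.

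## Appendix A. Proof preliminaries

### A.1 Standard tools

**Hoeffding decomposition and Efron–Stein [6–8].** A square-integrable function $f$ of independent variables is an orthogonal sum $\sum_Tf_T$. Each $f_T$ depends only on the variables in $T$ and is centred in each of them, and $\#T$ is called its order. If $f_i$ does not depend on variable $i$, then $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$. We use these facts conditionally on $P$.

**Heyde–Brown [15].** Let $d_j$ be martingale differences, let $Q$ be the sum of their conditional variances, and let $\varsigma^2=\mathbb EQ>0$. The Kolmogorov distance between the law of $\sum_jd_j$ and $\mathcal N(0,\varsigma^2)$ is at most
$$C\Big\{\varsigma^{-4}\Big(\sum_j\mathbb Ed_j^4+\operatorname{Var}Q\Big)\Big\}^{1/5},$$
where $C$ is universal.

**Talagrand [22].** The squared quadratic Wasserstein distance between $\nu$ and $\mathcal N(0,1)$ is at most $2\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,1))$.

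### A.2 Passing to the limit

Assume (CLT). Replacing $\hat V_n$ by $V$ changes $W_n$ by $o_{\mathbb P}(1)$. So does clipping $W_n$ to $[-L_n,L_n]$ with $L_n\to\infty$. Neither change affects Theorem 5.1, and we make both in its proof. Since $W_n\Rightarrow\mathcal N(0,1)$, we can let $L_n$ grow so slowly that
$$\sup_n\mathbb E\exp(W_n^2/4)<\infty. \tag{4}$$

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. It only serves to avoid repeated extraction of subsequences: a bounded sequence tends to zero if it does so along every free ultrafilter.

An **array** is a sequence $Y=(Y_n)$ of random variables bounded in every $L^p$, $p<\infty$. Put
$$\mathsf EY=\lim_{\mathcal U}\mathbb EY_n,\qquad\|Y\|_p=(\mathsf E|Y|^p)^{1/p},\qquad\|Y\|=\|Y\|_2 .$$
Joint laws of arrays are weak limits along $\mathcal U$. Arrays at distance zero are identified. Other operations, including conditional expectations, are performed at each $n$. Thus $n\to\infty$ is always the first limit taken.

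A **sample** is a sequence $A=(A_n)$ of finite index sets with $\#A_n/n\to|A|\in(0,\infty)$. We call $|A|$ its size, and use the same letter for its observations. Let $[t]$ be the sample $\{1,\dots,\lfloor nt\rfloor\}$. Given an integer $k$, a **block** is a sample with exactly $\lfloor n/k\rfloor$ elements. The operator $E_B$ integrates out the observations in $B$ given $P$, and $D_B=1-E_B$.

Let $W(A)$ be $|A|^{-\gamma/2}W_{\#A_n}$, computed from the observations in $A$. It is symmetric in them. By (4), $W(A)$ and all its exponentials are arrays. Up to $o_{\mathbb P}(1)$,
$$W(A)=n^{\gamma/2}\big(g(A)-\psi\big)/\sqrt V. \tag{5}$$

An array $Y$ is **observable on $A$** if $\|Y-\mathbb E[Y\mid A]\|=0$, where the conditioning does not include $P$. Equivalently, $Y$ is within $o_{\mathbb P}(1)$ of a function of the observations in $A$. Observability is preserved by sums, products and limits in $\|\cdot\|$. Write $v(t)=t^{-\gamma}$.

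**Lemma A.1.**

*(a) $W(A)\sim\mathcal N(0,v(|A|))$, and it is independent of every finite family of arrays observable on $A$.*

*(b) If $B\subset A$, then $W(B)-W(A)$ is observable on $A$ and has law $\mathcal N(0,v(|B|)-v(|A|))$.*

*(c) For every Borel set $E$, the array $1_E(P)$ is observable on every sample.*

*Proof.* Part (a) follows from (CLT), exchangeability and the consistent estimability of $V$. In (b), $\psi$ cancels in (5), which gives observability. By (a), the difference is independent of $W(A)$, and dividing characteristic functions gives its law. Part (c) follows from martingale convergence, since $P$ is a function of the infinite sequence. ∎

For samples of size at least $1/2$, it follows that
$$\|W(A)-W(A')\|_p\le C_p|A\triangle A'|^{1/2},\qquad\|D_BW(A)\|_p\le C_pk^{-1/2}, \tag{6}$$
where $B$ is a block and $k\ge4$. In particular, discarding $o(n)$ observations does not change $W(A)$.

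### A.3 Interactions between blocks

Write $W^{[i]}$, $W^{\le d}$ and $W^{>d}$ for the sums of Hoeffding components of the indicated orders, with respect to single observations. Put
$$w_i(t)=\|W^{[i]}([t])\|^2,\qquad\rho_d(t)=\sum_{i>d}i\,w_i(t).$$

**Lemma A.2.** *Let $|A|=t\in[1,3]$. Then $\|W^{>d}(A)\|\to0$ and $\int_1^3\rho_d\to0$ as $d\to\infty$. For disjoint blocks $B,B'\subset A$,*
$$k\|D_BW^{>d}(A)\|^2\le\rho_d(t),\qquad k\|D_BD_{B'}W(A)\|^2\le\rho_d(t)+d^2/k. \tag{7}$$

*Proof.* Let $B\subset A$ be any sample of size $h<t$. Since $E_B$ is an orthogonal projection, Lemma A.1(b) gives
$$\|D_BW(A)\|^2\le v(t-h)-v(t).$$
By symmetry, $D_B$ multiplies the squared norm of order $i$ by the probability that a uniform $i$-subset of $A$ meets $B$. This probability increases with $i$, and tends to $1-(1-h/t)^i$ as $n\to\infty$.

Hence $\lim_d\|W^{>d}(A)\|^2\le v(t-h)-v(t)$ for every $h$, so this limit is zero. Dividing the displayed bound by $h/t$ and letting $h\to0$, Fatou's lemma gives $\sum_iiw_i(t)\le\gamma v(t)$. Each $w_i$ is continuous by (6), so $\int_1^3\rho_d\to0$ by dominated convergence.

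In the limit, an $i$-subset meets one given block with probability at most $i/k$, and two given blocks with probability at most $i^2/k^2$. Together with $\sum_iw_i(t)\le1$, this gives (7). ∎

## Appendix B. Proofs

Constants may depend on $\gamma$. Propositions B.1–B.3 prepare the proof of Theorem 5.1.

### B.1 The Hessian vanishes on product directions

Let $U_1,\dots,U_k$ be the first $k$ consecutive blocks, and write $E_i,D_i$ for $E_{U_i},D_{U_i}$.

**Proposition B.1.** *Fix $\delta\in(0,1)$ and let $j\le(1-\delta)k$. Let $a,a'$ be functions of one block with values in $[-1,1]$. They may depend on $n$, $k$, $P$, $U_{1:j}$ and auxiliary observations outside $[3]$. Then, as $k\to\infty$,*
$$\phi_*:=k\,\mathsf E\big[a(U_{k-1})\,a'(U_k)\,D_{k-1}D_kW(U_{1:k})\big]\to0,$$
*uniformly in $j,a,a'$.*

*Proof.* A **probe** is an ordered pair of blocks, disjoint from each other and from all other observations in use. For probes $\zeta=(B,\bar B)$ and $\zeta'=(B',\bar B')$, and for $t\in[1,2]$, define
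$$H_t=k\big\{W([t],B,B')-W([t],\bar B,B')-W([t],B,\bar B')+W([t],\bar B,\bar B')\big\}.$$
This array is observable on $[t]$ together with the two probes. It is symmetric in $\zeta,\zeta'$, and it changes sign when either probe is reversed.

Put $\varepsilon_k(t)=k^{-1/2}\|H_t\|$. By (7), $\varepsilon_k(t)^2\le4\rho_d(t+2/k)+4d^2/k$ for every $d$. Therefore
$$\int_1^2\varepsilon_k(t)\,dt\to0. \tag{8}$$
Let $\phi(t)=\mathsf E[H_t\,a(B)a'(B')]$. All bounds below are uniform in $j,a,a'$.

**Step 1: reduction to an average over $t$.** Let $K(\zeta,\zeta')$ be an array that does not depend on $r\ge2$ disjoint blocks $B_1,\dots,B_r\subset[t]$. It may depend on $P$ and on the other observations.

Form the alternating sum of $K$ over the four orientations of the probes, and integrate out $\bar B,\bar B'$. Call the result $\tilde K(B,B')$. It is centred in each argument, and $\|\tilde K\|\le4\|K\|$. By exchangeability and the symmetry of $W$,
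$$\mathsf E[H_tK]=k\,\mathsf E[W([t],B,B')\tilde K]=\mathsf E[W([t],B,B')\,\Theta],\qquad\Theta=\frac{k}{r(r-1)}\sum_{i\ne l}\tilde K(B_i,B_l).$$
Terms belonging to different unordered pairs are orthogonal. Hence
$$\|\Theta\|\le Ck\|K\|/r,\qquad|\mathsf E[H_tK]|\le Ck\|K\|/r. \tag{9}$$

Take $K=a(B)a'(B')$ and the blocks $U_{j+1},\dots,U_k$. Then $\Theta$ does not depend on $t$, and $\phi_*=\mathsf E[W(U_{1:k})\Theta]$. By (6) and (9), $\phi$ is continuous, $|\phi|\le C_\delta$, and
$$|\phi(t)-\phi_*|\le C_\delta(t-1+2/k)^{1/2}.$$
It therefore suffices to prove that $\int_1^2|\phi|\to0$.

From now on fix $h\in(0,1)$ and let $t\in[1+h,2]$.

**Step 2: directions known from earlier data.** Let $u,u'$ be functions of a probe with values in $[-1,1]$. They may depend on $[t-h]$ and on $q$ further probes, but not on $P$. We claim that, for $\lambda>0$ and $k\ge k_0(\lambda,q,h)$,
$$\big|\mathsf E[H_t\,u(\zeta)u'(\zeta')]\big|\le\frac{C}{\lambda h}+C_{\lambda,q}\,\varepsilon_k(t). \tag{10}$$
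By the symmetries of $H_t$ and polarisation, we may assume that $u=u'$ and that $u$ changes sign when its probe is reversed.

Take a sample $A\supset[t-h]$ with the same cardinality as $([t],B,B')$. It contains $r=\lfloor hk\rfloor$ disjoint blocks $B_1,\dots,B_r$ outside $[t-h]$. Give each a fresh partner $\bar B_i$, and put $u_i=u(B_i,\bar B_i)$. Let $W^0=W(A)$. Let $W^i$ be obtained by replacing $B_i$ with $\bar B_i$, and $W^{12}$ by replacing both $B_1$ and $B_2$. For every real $\lambda$,
$$0\le\mathsf E\Big(\sum_{i=1}^ru_ie^{\lambda W^i}\Big)^2\le r\,\mathsf Ee^{2\lambda W^0}+r(r-1)\,\mathsf E\big[u_1u_2e^{\lambda(W^1+W^2)}\big]. \tag{11}$$
Exchanging $B_1$ and $\bar B_1$ shows that the last expectation equals
$$\tfrac12\,\mathsf E\Big[u_1u_2\big(e^{\lambda(W^1+W^2)}-e^{\lambda(W^0+W^{12})}\big)\Big]. \tag{12}$$

Let $J=W^0+W^{12}-W^1-W^2$. Then $(kJ,u_1,u_2)$ has the law of $(H_t,u(\zeta),u(\zeta'))$. Let $G$ be the value of $W$ on the union of $A$, $\bar B_1$, $\bar B_2$ and the $q$ further probes, and put $\kappa=\mathsf Ee^{2\lambda G}$.

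By the mean value theorem, the difference of exponentials in (12) equals $-\lambda Je^{2\lambda G}e^{\lambda\chi}$, where
$$|\chi|\le|W^0-G|+|W^1-G|+|W^2-G|+|W^{12}-G|.$$
Lemma A.1(b) gives $\|e^{\lambda\chi}-1\|_4\le C_{\lambda,q}k^{-1/2}$. By Lemma A.1(a), $G$ is independent of $u_1u_2J$. Hölder's inequality now shows that (12) equals
$$-\frac{\lambda\kappa}{2k}\,\mathsf E[H_tu(\zeta)u(\zeta')]+O_{\lambda,q}\big(\varepsilon_k(t)/k\big).$$
For large $k$ we have $\mathsf Ee^{2\lambda W^0}\le2\kappa$ and $r-1\ge hk/2$. Then (11) gives
$$\lambda\,\mathsf E[H_tu(\zeta)u(\zeta')]\le8/h+C_{\lambda,q}\,\varepsilon_k(t).$$
Using both signs of $\lambda$ proves (10).

**Step 3: the posterior mean of the unknown direction.** For $1-\delta\le\tau\le3$, define
$$M_\tau(\zeta,\zeta')=\mathbb E\big[a(B)a'(B')\mid[\tau],\zeta,\zeta'\big],$$
choosing a version bounded by one. This is a function of the data alone. Observability of $H_t$ gives $\phi(t)=\mathsf E[H_tM_t]$.

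Since $M_\tau$ is a martingale, $\|M_\tau\|^2$ is nondecreasing and at most one. Over any interval on which the integrand is defined, we therefore have
$$\int\|M_{\tau+\eta}-M_\tau\|^2\,d\tau\le\eta. \tag{13}$$
By exchangeability, conditioning also on $m$ fresh blocks changes $M_\tau$ by at most $\|M_{\tau+2m/k}-M_\tau\|$ in norm. For $\tau\ge1$ and large $k$, omitting one of $U_{j+1},\dots,U_k$ changes it by at most $\|M_\tau-M_{\tau-2/k}\|$. In particular,
$$\|D_lM_\tau\|\le\|M_\tau-M_{\tau-2/k}\|\qquad(j<l\le k). \tag{14}$$

We now show that
$$\int_{1+h}^2\big|\mathsf E[H_tM_{t-h}]\big|\,dt\to0\qquad(k\to\infty). \tag{15}$$
Given $P$ and $[t-h]$, regard $M=M_{t-h}$ as an integral operator on the $L^2$ space of one probe. Its singular values lie in $[0,1]$. For an integer $p\ge1$, let $R=M(1-M^*M)^p$. The singular value decomposition gives
$$\|R\|_{\rm op}\le p^{-1/2},\qquad\|R\|_{\rm HS}^2\le\langle R,M\rangle_{\rm HS}.$$

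For $l\ge1$, the kernel of $M(M^*M)^l$ is the average, over fresh probes $\eta_1,\dots,\eta_{2l}$, of
$$M(\zeta,\eta_1)\,M(\eta_2,\eta_1)\,M(\eta_2,\eta_3)\cdots M(\eta_{2l},\zeta'). \tag{16}$$
Thus $R$ is the average of a function $\hat R$ of $[t-h],\zeta,\zeta'$ and $2p$ further probes, with $|\hat R|\le2^p$. Conditioning on all these data gives
$$\big|\mathsf E\big[R\,\{M-a(B)a'(B')\}\big]\big|\le2^p\|M_{t-h+8p/k}-M_{t-h}\|.$$
The operator norm bound gives $|\mathsf E[R\,a(B)a'(B')]|\le p^{-1/2}$. Hence
$$\|R\|^2\le\mathsf E[RM]\le p^{-1/2}+2^p\|M_{t-h+8p/k}-M_{t-h}\|. \tag{17}$$

The array $R$ does not depend on $[t]\setminus[t-h]$, so (9) gives $|\mathsf E[H_tR]|\le C\|R\|/h$. The difference $M-R$ is a linear combination of averages of (16), with absolute coefficients summing to at most $2^p$. Each product (16) has the form treated in Step 2, with $q\le2p$. Therefore
$$\big|\mathsf E[H_tM_{t-h}]\big|\le\frac Ch\|R\|+2^p\Big(\frac C{\lambda h}+C_{\lambda,p}\,\varepsilon_k(t)\Big).$$
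Integrate over $t$, using (8), (13) and (17). Letting $k\to\infty$, then $\lambda\to\infty$, then $p\to\infty$ proves (15).

**Step 4: the recent information.** Let $N=M_t-M_{t-h}$, and put
$$Y=\sqrt k\,\{W([t],B,B')-W([t],\bar B,B')\},\qquad\tilde N=E_{\bar B'}\big[N(\zeta;B',\bar B')-N(\zeta;\bar B',B')\big].$$
Then $\mathsf E[H_tN]=\sqrt k\,\mathsf E[Y\tilde N]$ and $E_{B'}\tilde N=0$.

For $j<i\le k$, let $\tilde N_i$ be $\tilde N$ with $B'$ and $U_i$ exchanged, so that $E_i\tilde N_i=0$. This exchange leaves $Y$ unchanged. Hence
$$\mathsf E[H_tN]=\mathsf E[Y\,\Xi],\qquad\Xi=\frac{\sqrt k}{k-j}\sum_{i=j+1}^k\tilde N_i.$$
For $i\ne l$ we have $\mathsf E[\tilde N_i\tilde N_l]=\mathsf E[(D_l\tilde N_i)(D_i\tilde N_l)]$. It follows that
$$\|\Xi\|^2\le4\|N\|^2/\delta+4k\max_{j<l\le k}\|D_lN\|^2.$$

Now take the Hoeffding decomposition in the blocks $U_{j+1},\dots,U_k$, holding everything else fixed. The component of $\Xi$ on a set $T$ receives contributions only from the $\tilde N_i$ with $i\in T$. By Cauchy–Schwarz, the part of $\Xi$ of order at most $d$ has squared norm at most $4d\|N\|^2/\delta$.

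Split $Y=Y^{\le d}+Y^{>d}$ according to $W=W^{\le d}+W^{>d}$. The first part has order at most $d$ in the blocks, and its norm is bounded by (6). The second has squared norm at most $2\rho_d(t+2/k)$ by (7). Using (14) and $\|N\|\le1$, we obtain
$$|\mathsf E[H_tN]|\le C_\delta\sqrt d\,\|N\|+C_\delta\,\rho_d(t+2/k)^{1/2}\Big(1+\sqrt k\sum_{\tau\in\{t,\,t-h\}}\|M_\tau-M_{\tau-2/k}\|\Big).$$
Integrate, using Cauchy–Schwarz and (13). Together with (15) and $|\phi|\le C_\delta$, this gives
$$\limsup_{k\to\infty}\ \sup_{j,a,a'}\int_1^2|\phi|\le C_\delta\Big\{h+\sqrt{dh}+\Big(\int_1^3\rho_d\Big)^{1/2}\Big\}.$$
Let $h\to0$ and then $d\to\infty$. ∎

### B.2 Normality given the truth

**Proposition B.2.** *Take $K'$ disjoint samples of size $1/K$, called cells. Let each of $A_1,\dots,A_L$ be a union of $K$ cells, and let $Y=\sum_\ell\alpha_\ell W(A_\ell)$ with real constants $\alpha_\ell$. Then*
$$\mathsf E\,d_{BL}\big(\mathcal L_P(Y),\ \mathcal N(\mathbb E_PY,\operatorname{Var}_PY)\big)=0.$$

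*Proof.* Constants may depend on $K$, $K'$ and the $\alpha_\ell$. Let $k$ be a multiple of $K$. Altering each cell by $o(n)$ observations, split it into $k/K$ blocks. Enumerate all $k'=kK'/K$ blocks as $U_1,\dots,U_{k'}$, passing cyclically through the cells. Define
$$d_j=\mathbb E[D_jY\mid P,U_{1:j}],\qquad q_j=kE_jd_j^2,\qquad Q=\frac1k\sum_{j=1}^{k'}q_j.$$
Given $P$, the $d_j$ are martingale differences with sum $Y-\mathbb E_PY$, and $Q$ is the sum of their conditional variances. By (6), $\|d_j\|_p\le C_pk^{-1/2}$. We show that $\mathsf E\operatorname{Var}_PQ\to0$ as $k\to\infty$.

Fix $\delta\in(0,1/2)$ and let $i<j\le(1-2\delta)k'$. For large $k$, each $A_\ell$ contains at least $\delta k$ blocks with index above $j$. Write
$$\sqrt k\,d_j=a+k^{-1/2}T,\qquad a=\sqrt k\,E_id_j,\qquad T=k\,\mathbb E[D_iD_jY\mid P,U_{1:j}].$$
With $c=E_j[aT]$ and $\tau=E_jT^2$, we have
$$q_j=E_ja^2+2k^{-1/2}c+k^{-1}\tau. \tag{18}$$
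The first term does not depend on $U_i$.

We first bound $\tau$. Write $T=\sum\alpha_\ell T_\ell$, summing over those $A_\ell$ that contain both $U_i$ and $U_j$. Given $(P,U_{1:j-1})$, the function $F=\sqrt k\,D_iW(A_\ell)$ is symmetric in at least $\delta k$ remaining blocks, including $U_j$. Its first-order Hoeffding component in $U_j$ is $k^{-1/2}T_\ell$. Bessel's inequality gives
$$\delta\,E_jT_\ell^2\le\mathbb E[F^2\mid P,U_{1:j-1}].$$
By (6), $\tau$ is bounded in every $L^p$, uniformly in $i,j,k$. The same holds for $a$, and for $c$ because $c^2\le\tau E_ja^2$.

Next, $\mathsf Ec^2=\mathsf E[Tac]$. Given $P$ and the blocks before $U_j$ other than $U_i$, the variable $a$ is a function of $U_j$ and $c$ is a function of $U_i$. Clipping both at level $\Lambda$ changes $\mathsf E[Tac]$ by at most $C_\delta/\Lambda$. The clipped expression is
$$\sum_\ell\alpha_\ell\,k\,\mathsf E\big[a^\Lambda(U_j)\,c^\Lambda(U_i)\,D_iD_jW(A_\ell)\big].$$
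After relabelling the observations, Proposition B.1 applies to each term, with the blocks outside $A_\ell$ as auxiliary observations. Hence $\mathsf Ec^2\to0$ uniformly in $i,j$.

The Efron–Stein inequality and (18) now give $\mathsf E\operatorname{Var}_Pq_j\to0$, uniformly in $j\le(1-2\delta)k'$. The remaining indices contribute at most $C\delta+o(1)$ to $\|Q-\mathbb E_PQ\|$. Since $\delta$ is arbitrary, $\mathsf E\operatorname{Var}_PQ\to0$. Also $\sum_j\mathsf Ed_j^4=O(1/k)$.

Apply the Heyde–Brown bound given $P$ on the event $\operatorname{Var}_PY\ge\epsilon^2$. Off this event, the bounded Lipschitz distance is at most $2\epsilon$. The quantity in the statement does not depend on $k$, so letting $k\to\infty$ and then $\epsilon\to0$ completes the proof. ∎

### B.3 The data determine the sampling variance

Let $b_n=\mathbb E_PW_n$ and $s_n^2=\operatorname{Var}_PW_n$, with $W_n$ modified as in Section A.2. Write $b,s$ for these arrays.

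**Proposition B.3.** *The array $s^2$ is observable on $[t]$ for every $t>1$.*

*Proof.* Put $\omega_i=\mathbb E_P(W^{[i]}([1]))^2$ and $\Gamma(r)=\sum_{i\ge1}\omega_ir^i$, so that $s^2=\Gamma(1)$. Suppose two samples of size one have an intersection of size $r$. Counting their common Hoeffding components, and using $\|W^{>d}\|\to0$, shows that their values of $W$ have covariance $\Gamma(r)$ given $P$.

Fix $h\in(0,1)$ and $r\in(1-h,1)$. We claim that $\Gamma'(r)$ is observable on $[1+2h]$.

Use cells of size $1/K$. Choose $A,A'$, each made of $K-1$ cells, with $\ell=\lfloor rK\rfloor$ cells in common. Choose $m=\lfloor hK/2\rfloor$ pairs $(B_i,\bar B_i)$ of further cells. All these cells fit in $[1+2h]$. Define the observable arrays
$$F_i=W(A,B_i)-W(A,\bar B_i),\qquad F_i'=W(A',B_i)-W(A',\bar B_i),\qquad R_K=\frac K{2m}\sum_{i=1}^mF_iF_i'.$$
Then
$$\mathbb E_PR_K=K\big\{\Gamma((\ell+1)/K)-\Gamma(\ell/K)\big\},$$
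which differs from $\Gamma'(r)$ by at most $C_rs^2/K$ for large $K$.

Exchanging $B_i$ and $\bar B_i$ reverses the sign of $(F_i,F_i')$ and fixes the other pairs. So the pairs are centred and mutually uncorrelated given $P$. By Proposition B.2 and uniform integrability, every linear combination of these variables has a Gaussian fourth moment given $P$, as an array. Polarisation gives the Gaussian formula for mixed fourth moments. Hence the products $F_iF_i'$ are also uncorrelated given $P$, and (6) gives
$$\|R_K-\mathbb E_PR_K\|^2\le\frac{K^2}{4m}\|F_1\|_4^4\le\frac Cm.$$
Letting $K\to\infty$ proves the claim.

The sequences $(ir^{i-1})_{i\ge1}$ with $r\in(1-h,1)$ span a dense subspace of $c_0$. Indeed, an element of $\ell^1$ annihilating them defines a power series that vanishes on an interval, so it is zero. For every $d$ and $\epsilon>0$, some finite linear combination of the $\Gamma'(r)$ therefore differs from $\sum_{i=1}^d\omega_i$ by at most $\epsilon s^2$. That sum is thus observable on $[1+2h]$.

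Finally, $\sum_{i>d}\omega_i$ is dominated by $s^2$, and its mean $\|W^{>d}([1])\|^2$ tends to zero. So it tends to zero in $\|\cdot\|$, and $s^2$ is observable on $[1+2h]$. ∎

### B.4 Proof of Theorem 5.1

Part (i) is Proposition B.2 with a single sample, since $\mathcal U$ is arbitrary.

For (ii), tightness follows from (4). By Proposition B.3 and Lemma A.1, $W([t])$ is independent of $(s,1_E)$ for every $t>1$. By (6), the same holds at $t=1$. Comparing with part (i), we get, for real $\lambda$ and bounded continuous $f$,
$$\mathsf E\big[1_Ef(s)\,e^{\mathrm i\lambda b-\lambda^2s^2/2}\big]=\mathsf E\big[1_Ef(s)\,e^{\mathrm i\lambda W([1])}\big]=e^{-\lambda^2/2}\,\mathsf E[1_Ef(s)].$$
In the limit law on $E$, the conditional characteristic function of $b$ given $s$ is therefore $e^{-\lambda^2(1-s^2)/2}$. This proves $s\le1$ and the stated law. Every subsequential limit arises from some $\mathcal U$.

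It remains to show that $s^2\le\gamma$. Let $t>1$, and split $[t]$ into $m$ equal parts, with $t'=t(1-1/m)>1$. For bounded continuous $f\ge0$, the Efron–Stein inequality gives
$$\mathsf E\big[f(s)\operatorname{Var}_PW([t])\big]\le m\,\mathsf E\big[f(s)\{W([t'])-W([t])\}^2\big]=m\{v(t')-v(t)\}\,\mathsf Ef(s).$$
The equality holds because $W([t'])$ is independent of $s$, and $W([t])$ is independent of the pair $(s,W([t'])-W([t]))$.

Let $m\to\infty$ and then $t\downarrow1$. This yields $\mathsf E[f(s)s^2]\le\gamma\,\mathsf Ef(s)$, so $s^2\le\gamma$ in every limit law. We may therefore truncate $s_n^2$ at $\min(\gamma,1)$ without affecting (i) or (ii). ∎

### B.5 Proof of Theorem 5.2

The complement of $\mathcal K$ is a countable union of sets
$$E=\{P:c_n(P,z)\ge\epsilon\text{ for all }n\ge n_0\},\qquad\epsilon>0.$$
Take one with $\pi(E)>0$, and let $(b,s)$ be a limit point under $\pi(\cdot\mid E)$.

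Suppose that $s<1$ with positive probability. By Theorem 5.1(ii), $|b|>z+1+L$ with positive probability for every $L$. On this event, $\mathcal N(b,s^2)$ gives $[-z-1,z+1]$ mass at most $\Phi(-L)$. Choose $L>0$ with $\Phi(-L)<\epsilon/2$. By Theorem 5.1(i), for some $n\ge n_0$ we have $c_n(P,z)<\epsilon$ on a subset of $E$ of positive measure. This contradicts the definition of $E$.

So every limit point is $(0,1)$, which proves (i). If $\gamma<1$, then $s=1$ is impossible. Every such $E$ is then null, which proves (ii). ∎

### B.6 Proofs of Theorem 5.3 and Corollary 5.4

By Theorem 5.1, the BvM property is equivalent to $s_n\to1$ in probability. Put
$$\bar W=\tfrac12\big\{W([1])+W([2]\setminus[1])\big\},\qquad S=\bar W-W([2]).$$
The two halves are independent given $P$, so
$$\|\bar W\|^2=\mathsf Eb^2+\tfrac12\mathsf Es^2=1-\tfrac12\mathsf Es^2.$$
The array $S$ is observable on $[2]$, and hence independent of $W([2])$. Therefore
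$$\|S\|^2=\tfrac12(\gamma-\mathsf Es^2)+\big(1-\tfrac\gamma2-2^{-\gamma}\big).$$
For $\gamma\in(0,1]$, both terms are nonnegative. By strict convexity of $2^{-\gamma}$, the second vanishes only at $\gamma=1$. So $\|S\|=0$ if and only if $s=1$, and this forces $\gamma=1$.

Up to $o_{\mathbb P}(1)$, the ratio in (2) is $1-2S/\{W([1])-W([2])\}$. The denominator has a nondegenerate Gaussian limit. Hence (2) holds if and only if $\|S\|=0$ for every $\mathcal U$. This proves Theorem 5.3.

For the corollary, the half-width of the interval is $z\sqrt\gamma+o_{\mathbb P}(1)$ in units of $(V/n^\gamma)^{1/2}$. The claim follows from Theorem 5.1(i) and $s_n\le\sqrt\gamma$. ∎

### B.7 Proof of Theorem 5.5

Suppose the claim fails. Then there are $K,\epsilon,V_0>0$, an integer $n_0$ and a set $E$ with $\pi(E)>0$ such that, on $E$, we have $V\ge V_0$ and the displayed probability is at least $2\epsilon$ for all $n\ge n_0$. Replace $C_n$ by the empty set whenever its length exceeds $Kn^{-\gamma/2}$.

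Apply $C_n$ separately to $k$ disjoint groups of $n$ observations. Let $C^*$ be the set of points lying in at least $\epsilon k$ of the resulting intervals. It is a union of at most $2k$ intervals, with total length at most $Kn^{-\gamma/2}/\epsilon$. Hoeffding's inequality [9], applied given $P$, yields
$$\mathbb P(P\in E,\ \psi\notin C^*)\le\pi(E)\,e^{-2\epsilon^2k}.$$

Now condition on all $kn$ observations and on the randomisation. The convergence in (CLT) also holds in Kolmogorov distance, since the limit is continuous. Among sets of a given length, a centred interval has the largest Gaussian mass. Using Lemma A.1(c), we get
$$\liminf_n\mathbb P(P\in E,\ \psi\notin C^*)\ge2\pi(E)\,\Phi\Big(-\frac{Kk^{\gamma/2}}{2\epsilon\sqrt{V_0}}\Big).$$
The right side is at least $e^{-Ck^\gamma}$, with $C$ independent of $k$. Since $\gamma<1$, the two bounds are incompatible for large $k$. ∎

### B.8 Proof of Theorem 5.6

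Let $\Pi_n$ be the posterior law of $\psi$, and condition on $Z_{1:n}$. Then $S_n\sim\mathcal N(0,1)$. The map $\Phi^{-1}\circ F_{n-1}$ sends $\Pi_{n-1}$ to $\mathcal N(0,1)$, and sends $\Pi_n$ to the conditional law $\nu$ of $S_{n-1}$.

Both $S_n$ and $S_{n-1}$ are nondecreasing functions of $\psi$, so they form an optimal quadratic coupling. Talagrand's inequality and data processing give
$$\mathbb E[(S_n-S_{n-1})^2\mid Z_{1:n}]\le2\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,1))\le2\,\mathrm{KL}(\Pi_n\,\|\,\Pi_{n-1}).$$
The posterior is symmetric in the data, so the Efron–Stein inequality gives
$$\mathbb E\operatorname{Var}_PS_n\le n\,\mathbb E(S_n-S_{n-1})^2\le2n\,I(\psi;Z_n\mid Z_{1:n-1}).$$
Since $\mathbb ES_n^2=1$, this is (3).

Under the additional assumption, the left side of (3) tends to zero by uniform integrability, because $\mathbb ES_n^4=3$. Hence $I(\psi;Z_n\mid Z_{1:n-1})\ge(1-o(1))/(2n)$. Summing by the chain rule completes the proof. ∎

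### B.9 Proof of Proposition 6.1

Let $\psi=\theta\sim\mathcal N(0,1)$. The covariate values are arranged in groups of three kinds. Each noisy or locked group has a weight $\omega$ and its own latent variable $\theta+\beta$, where the $\beta\sim\mathcal N(0,1/\omega)$ are independent of each other and of $\theta$. Fix $\alpha>0$ and a small $c>0$.

- **Direct group, used if $\gamma=1$.** One covariate value $x^*$ has probability $c$ and label $\mathcal N(\theta,1)$. Set $\omega=\infty$ and $\beta=0$.
- **Noisy groups, used if $\gamma<1$.** Group $m\ge1$ is one covariate value of probability $c/m^2$. It has weight $\omega=m^{3\gamma-1}$ and label $\mathcal N(\theta+\beta,m/\omega)$.
- **Locked groups.** Group $m\ge1$ has weight $\omega=\alpha m^{3\gamma-1}$ and $m+1$ covariate values, each of probability $p_m=c\log(m+1)/m^3$. Given $P$, their labels are constants in $[0,1)$. The prior draws these constants uniformly, subject to their sum being $\Phi(\theta+\beta)$ modulo one.

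The remaining probability goes to a covariate value with a constant label. The latent variables can be read from $P$. So can $\theta$, either directly or as a limit of their weighted averages.

A locked group gives no information about $\theta$ until all its values have been seen, and then reveals $\theta+\beta$. The posterior of $\theta$ is therefore exactly Gaussian, with mean $g_n$ and precision $J_n=1+\sum J$. The contribution $J$ of a group observed $N$ times, and a deterministic proxy $\bar J$, are as follows.

| Group | $J$ | $\bar J$ |
|---|---|---|
| direct | $N$ | $cn$ |
| noisy | $\omega N/(N+m)$ | $\omega\,cn/(cn+m^3)$ |
| locked | $\omega\,1\{\text{all values seen}\}$ | $\omega\,1\{m^3<cn\}$ |

We claim that
$$\sum\mathbb E|J-\bar J|=o(n^\gamma). \tag{19}$$
The direct term is $O(\sqrt n)$. A noisy term is at most $\omega\min(1,\sqrt\mu/m,2\mu/m)$, where $\mu=cn/m^2$. Dominated convergence in the variable $m/n^{1/3}$ bounds their sum by $o(n^\gamma)$.

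For locked groups, fix $\epsilon\in(0,1/2)$. If $m^3\le(1-\epsilon)cn$, a union bound shows that some value is unseen with probability at most $(m+1)^{-\epsilon}$. If $m^3\ge(1+\epsilon)cn$, negative association of multinomial counts [23] shows that, for large $n$, all values are seen with probability at most
$$\exp\{-(m+1)(1-p_m)^n\}\le\exp(-m^{\epsilon/3}).$$
The remaining groups have total weight $O(\epsilon n^\gamma)$. This proves (19).

For each kind of group, $n^{-\gamma}\sum\bar J$ has a positive finite limit. So (CLT) holds. Moreover,
$$J_n(g_n-\theta)=-\theta+\sum\bar J\beta+\sum(J-\bar J)\beta+e_n,$$
where $e_n\sim\mathcal N\big(0,\sum J(1-J/\omega)\big)$ given $P$ and the covariates. The first two terms are functions of $P$. The third has second moment at most $\sum\mathbb E|J-\bar J|=o(n^\gamma)$. By (19), the variance of $e_n$ is $\sum\bar J(1-\bar J/\omega)+o_{\mathbb P}(n^\gamma)$. Hence
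$$s_n^2\to\lim_n\frac{\sum\bar J(1-\bar J/\omega)}{\sum\bar J}.$$

This ratio is 1 for the direct group alone and 0 for the locked groups alone. For the noisy groups alone it is
$$\int_0^\infty\frac{u^\gamma}{(1+u)^2}\,du\Big/\int_0^\infty\frac{u^{\gamma-1}}{1+u}\,du=\gamma.$$
Varying $\alpha$, or omitting one kind of group, gives every value in $[0,\gamma]$.

Finally, suppose the direct group is present. Then $P(Y\le0\mid X=x^*)=\Phi(-\theta)$, and the predictive probability of this event is $\Phi\big(-g_n/\sqrt{1+1/J_n}\big)$. By the delta method, this pair also satisfies (CLT), with standardised error $-W_n+o_{\mathbb P}(1)$. This justifies the remark after Proposition 6.1. ∎
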